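# Quadratic Convergence of a Newton Method for Analytic Constrained Optimization without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic Newton method for problems with equality, inequality, and semidefinite constraints whose data are real analytic, or more generally $C^3$ and subanalytic. In exact arithmetic, every bounded run converges Q-quadratically. No constraint qualification, second-order condition, strict complementarity, or error bound is assumed, and solutions need not be isolated. After finitely many iterations, each iteration uses one Hessian matrix and a fixed, problem-dependent number of gradient evaluations and linear systems with that matrix. The limit is stationary in the sense usual for penalty methods. For convex problems with a nonempty bounded solution set, the method converges to a solution from every starting point. We also show that the work per iteration must depend on the problem: no deterministic method using first and second derivatives attains a fixed order of convergence greater than one per evaluation on all analytic problems, even in two variables.

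**Key Words.** Constrained minimization, Newton's method, degenerate problems, subanalytic functions, quadratic convergence, lower bounds.

## 1. Introduction

The problem studied here is

$$\text{(NLP)}\qquad \text{minimize } f(x),\qquad \text{subject to } h(x)=0,\quad G(x)\preceq 0,$$

where $f:R^n\to R$, $h:R^n\to R^l$, and $G(x)$ is a symmetric matrix. Ordinary inequalities $g_j(x)\le 0$ correspond to a diagonal $G$.

Newton's method for the Kuhn–Tucker (K–T) conditions converges quadratically near a solution that satisfies linear independence, second-order sufficiency, and strict complementarity. Bertsekas (Ref. 1), using the penalty functions of Di Pillo and Grippo (Ref. 2), kept this rate while enlarging the region of convergence, favoring minima over maxima, and avoiding quadratic programming subproblems. The rate still depends on the regularity of the solution. For the constraint $x^2=0$, a Newton step merely halves $x$.

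Much later work weakens the regularity required. Developments of the exact penalty approach include Refs. 3 and 4. Stabilized methods (Refs. 5–8) dispense with linear independence, but need second-order sufficiency or a noncritical multiplier. The LP-Newton method (Ref. 9) allows nonisolated solutions under a Lipschitzian error bound. Anitescu (Ref. 10) assumes the Mangasarian–Fromovitz condition and quadratic growth, and solves quadratically constrained subproblems. In semidefinite programming, the usual hypothesis is strict complementarity (Ref. 11). Deflation (Ref. 12) treats isolated singular roots of polynomial systems by using higher derivatives.

Some hypothesis is unavoidable, since for $C^\infty$ equations in one variable bisection is nearly optimal even asymptotically (Ref. 13). We show that the hypothesis can be placed entirely on the class of functions, with nothing assumed about the solution.

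**Assumption A.** The functions $f,h,G$ are three times continuously differentiable and subanalytic on $R^n$.

This holds for all real analytic data and is in force throughout. Our results are as follows.

(i) Every bounded run of the method of Section 3 converges Q-quadratically. It reaches accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ evaluations and linear systems, with a constant depending on the problem and the run (Proposition 3.1).

(ii) The method solves every convex problem with a nonempty bounded solution set. For a small initial parameter, it also converges locally to every strict local minimum of a nonconvex problem (Proposition 4.2). From a remote start on a nonconvex problem, the limit may be an infeasible stationary point of the constraint violation, as with other penalty methods.

(iii) The order $\log\log(1/\varepsilon)$ is optimal for deterministic methods using first and second derivatives, and its coefficient cannot be bounded independently of the problem (Proposition 5.1).

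Several of the ideas used are known. Extrapolation along the trajectory of a penalty function goes back to Fiacco and McCormick (Ref. 14), and Gould (Ref. 15) obtained fast convergence of a penalty method at regular solutions. Morgan, Sommese, and Wampler (Ref. 16) estimate a singular endpoint of a homotopy path by fitting a series in a fractional power of the parameter. Theirs is the closest antecedent of our extrapolation step. Fractional expansions of central paths appear in Refs. 17 and 18. Generic anchor points come from Ref. 19, and Lemma 2.1 is a version of Yomdin's theorem on near-critical values (Ref. 20).

The additional step taken here is to land the extrapolated point inside the shrinking region where Newton's method works at the next parameter value. For a suitable anchor, this region contains a ball whose radius is a power of the parameter with a problem-independent exponent. The step can therefore be tested, and repeated indefinitely at bounded cost, without knowing the nature of the singularity. To our knowledge, neither (i) nor (iii) has been proved before.

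The results are asymptotic and assume exact arithmetic. The exponents in the algorithm were chosen to simplify the proofs, and we make no claim of practical efficiency.

Section 2 studies a regularized penalty function. Section 3 gives the method and its rate of convergence. Section 4 identifies the limit, and Section 5 proves the lower bound.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and a prime for transposition. The columns of $\nabla h$ are the gradients of the components of $h$. The matrix $G_+$ is obtained from $G$ by replacing negative eigenvalues by zero. Balls are closed.

## 2. A Regularized Penalty Function

We measure infeasibility by

$$\varphi(x)=\tfrac12|h(x)|^2+\tfrac14\operatorname{tr}G(x)_+^4. \tag{1}$$

The function $G\mapsto\frac14\operatorname{tr}G_+^4$ is semialgebraic, with gradient $G_+^3$. It is also $C^3$. Indeed, after a smooth cutoff, the scalar function $s_+^4$ has Fourier transform $O(|\omega|^{-5})$, while the $j$th derivative of $G\mapsto e^{i\omega G}$ is $O(|\omega|^j)$. Hence $\varphi$ is $C^3$ and subanalytic.

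For a parameter $t>0$ and an *anchor* $a\in R^n$ with $0<|a|<1$, define

$$P(x;t,a)=f(x)+\varphi(x)/t+(t/2)\,|x-(1+t)a|^2. \tag{2}$$

The factor $1+t$ serves only to prevent a critical point from being independent of $t$. The Hessian

$$H(x,t)=\nabla^2f(x)+\nabla^2\varphi(x)/t+tI$$

does not depend on $a$. On each ball there is a constant $M$ such that, for $0<t\le\tau\le1$,

$$|H(x,t)|\le M/t,\qquad |H(u,\tau)-H(x,t)|\le M|u-x|/t+M(\tau-t)/t^2. \tag{3}$$

We say that $x$ is *centered for* $(t,a)$ if

$$|\nabla P(x;t,a)|\le t^7,\qquad H(x,t)\succeq t^2I. \tag{4}$$

**Subanalytic Sets.** We call a set or function *definable* if it is globally subanalytic. The restrictions of our data to any ball are definable. We use the following standard facts (Ref. 21).

(D1) Semialgebraic sets are definable. Definability is preserved by Boolean operations, products, and projections, and hence by closures, compositions, and derivatives.

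(D2) A definable family of nonempty sets has a definable selection. A definable function on an open set is differentiable almost everywhere. The members of a definable family of functions of one variable are piecewise continuous and monotone, with a uniformly bounded number of pieces.

(D3) A definable subset of $R^d$ has empty interior if and only if its dimension is less than $d$. Its boundary always has dimension less than $d$. For nonempty definable $Z$, we have $\dim(\operatorname{cl}Z\setminus Z)<\dim Z$. Definable sets of dimension zero are finite.

(D4) A bounded definable subset of $(0,1)\times R^n$ with finite fibers over $t\in(0,1)$ is, for small $t$, a finite disjoint union of graphs of convergent power series in $t^{1/q}$, for some positive integer $q$.

**Lemma 2.1.** Let $X$ be a ball. Let $A_t:R^n\to R^d$, $0<t<1$, be $C^1$ maps such that $A_t(x)$ and $\nabla A_t(x)$ are definable on $X\times(0,1)$. Put

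$$B=\{(A_t(x),t)\mid x\in X,\ 0<t<1,\ |\nabla A_t(x)v|\le\sqrt t\ \text{ for some unit } v\in R^d\}.$$

Then $E=\{b\mid (b,0)\in\operatorname{cl}B\}$ is closed and has empty interior. If $d=1$, it is finite.

**Proof.** We first show that $B$ contains no set $U\times(0,t_1)$ with $U$ an open cube. Otherwise, choose definably, for each $(b,t)$ in this set, a point $x(b,t)\in X$ as in the definition of $B$. For fixed $t$, the Jacobian $J=\partial x/\partial b$ exists almost everywhere. Differentiating $A_t(x(b,t))=b$ gives $J'\nabla A_t=I$, so $|J|\ge t^{-1/2}$.

On the other hand, each coordinate of $x(\cdot,t)$ is bounded and has a bounded number of monotone pieces on each segment parallel to an axis. By Fubini's theorem, $\int_U|J|\,db$ is bounded independently of $t$. This is a contradiction.

Let $Z$ be the part of the boundary of $B$ that lies in $0<t<1$, so that $\dim Z\le d$. Suppose that $b\in E$ and $(b,0)\notin\operatorname{cl}Z$. Then some set $U\times(0,t_1)$ with $b\in U$ meets $B$ and misses $Z$. Being connected, it lies in $B$, which is impossible. Thus $E\times\{0\}\subset\operatorname{cl}Z\setminus Z$, and (D3) applies. □

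**Choice of the Anchor.** We call an anchor $a$ *regular for* $X$ if the following holds for all sufficiently small $t$: whenever $x\in X$ and $|\nabla P(x;t,a)|\le t^2$, every eigenvalue of $H(x,t)$ exceeds $2t^2$ in modulus.

**Proposition 2.1.** Every ball $X$ has a regular anchor with rational coordinates.

**Proof.** Apply Lemma 2.1 to

$$A_t(x)=x+\nabla f(x)/t+\nabla\varphi(x)/t^2.$$

We have $\nabla P=t[A_t(x)-(1+t)a]$ and $\nabla A_t=H/t$. If $a$ is not regular, there are $t_j\to0$ and $x_j\in X$ such that $A_{t_j}(x_j)\to a$ and $\nabla A_{t_j}(x_j)$ has an eigenvalue of modulus at most $2t_j\le\sqrt{t_j}$. Hence $a\in E$. The complement of $E$ is open and dense. □

**Trajectories.** Let $X^+$ be the ball concentric with $X$ whose radius is larger by one. The next result holds for every anchor, regular or not.

**Proposition 2.2.** Fix $X$ and $a$. There is a finite, possibly empty, set of curves $\xi(t)\in X^+$, called *trajectories*, with the following properties for small $t$.

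(a) We have $\nabla P(\xi(t);t,a)=0$ and $H(\xi(t),t)\succ0$. Every $x\in X$ that is centered for $(t,a)$ lies within $2t^5$ of some $\xi(t)$. Distinct trajectories are at least $c_1t^3$ apart, where $c_1>0$.

(b) For some positive integer $q$, each trajectory has a convergent expansion

$$\xi(t)=\sum_{\beta\in\{0,\,1/q,\,2/q,\ldots\}}b_\beta t^\beta. \tag{5}$$

For each trajectory there are $c>0$ and $\gamma\in(0,3]$ such that

$$|\xi(t)-\xi(0)|=(c+o(1))\,t^\gamma. \tag{6}$$

(c) Each trajectory satisfies

$$tP(\xi(t);t,a)=\varphi(\xi(0))+O(t),\qquad \varphi(\xi(t))=\varphi(\xi(0))+o(t). \tag{7}$$

**Proof.** (a) Consider the definable set of pairs $(t,u)$ with

$$u\in X^+,\qquad \nabla P(u;t,a)=0,\qquad H(u,t)\succeq(t^2/2)I.$$

By (3), $P$ is strictly convex within distance $t^3/(4M)$ of each such $u$. Hence the fibers are finite and separated as claimed. We take as trajectories the curves supplied by (D4).

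If $x\in X$ is centered, the map

$$u\mapsto u-H(x,t)^{-1}\nabla P(u;t,a)$$

moves $x$ by at most $t^5$. On $|u-x|\le2t^5$, its Jacobian has norm at most $2Mt^2\le1/2$. It therefore has a fixed point in this ball. By (3), the fixed point belongs to the set above.

(b) The expansion follows from (D4). The vector $\nabla P(\xi(0);t,a)$ is a Laurent polynomial in $t$ whose highest term is $-t^2a\ne0$. For small $t$, its norm is therefore at least a positive multiple of $t^2$. By (3), its norm is at most $(M/t)|\xi(t)-\xi(0)|$. Hence (5) has a nonzero term with exponent in $(0,3]$.

(c) Let $V(t)=tP(\xi(t);t,a)$. Since $\xi(t)$ is critical, $dV/dt=f(\xi(t))+O(t)$. Thus

$$V(t)=\varphi(\xi(0))+tf(\xi(0))+o(t).$$

Comparison with $V(t)=\varphi(\xi(t))+tf(\xi(t))+O(t^2)$ gives (7). □

**Example 2.1.** Let $f(x)=x$ and $h(x)=x^2$. The solution $x^*=0$ has no Lagrange multiplier. The trajectory satisfies $1+2\xi^3/t+O(t)=0$, so $\xi(t)\sim-(t/2)^{1/3}$. Extrapolation by a polynomial in $t$ cannot reproduce this term, whereas a polynomial in $t^{1/3}$ can.

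## 3. Newton's Method with Extrapolation

**The Extrapolated Point.** Let $x$ be centered for $(t,a)$. Let $N$ be a positive integer, to be regarded as a guess for $q$. Put

$$m=17N,\qquad \sigma_j=1+jt^5,\qquad \tau_j=t\sigma_j^N,\qquad j=0,\ldots,m-1.$$

For each $j$, start at $u=x$ and perform $3m$ simplified Newton steps

$$u\leftarrow u-H(x,t)^{-1}\nabla P(u;\tau_j,a). \tag{8}$$

Call the result $u_j$. Let $Q$ be the vector polynomial of degree less than $m$ with $Q(\sigma_j)=u_j$, and set

$$y=Q(t^{1/N}). \tag{9}$$

Since $t\sigma^N=t^2$ at $\sigma=t^{1/N}$, the point $y$ predicts the trajectory at the parameter value $t^2$.

**Lemma 3.1.** Fix $X,a,N$ and a trajectory (5). As $t\to0$, uniformly over centered points $x$ with $|x-\xi(t)|\le2t^5$,

$$y=\sum_{\substack{\beta<17\\ N\beta\in\mathbb Z}}b_\beta t^{2\beta}+\sum_{\substack{\beta<17\\ N\beta\notin\mathbb Z}}(\kappa_\beta+o(1))\,b_\beta t^\beta+O(t^{17}), \tag{10}$$

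where the constants $\kappa_\beta$ are nonzero. In particular, if $q$ divides $N$, then

$$y=\xi(t^2)+O(t^{17}). \tag{11}$$

**Proof.** We have $\tau_j-t=O(t^6)$, and $t\,d\xi/dt$ is bounded by (5). Hence $|x-\xi(\tau_j)|=O(t^5)$. On the ball centered at $\xi(\tau_j)$ with $x$ on its boundary, (3) and (4) give

$$|I-H(x,t)^{-1}H(u,\tau_j)|=O(t^2).$$

Each step (8) thus multiplies the distance to $\xi(\tau_j)$ by $O(t^2)$. It follows that

$$u_j=\sum_{\beta<6m}b_\beta t^\beta\sigma_j^{N\beta}+O(t^{6m}).$$

At $t^{1/N}$, the Lagrange basis polynomials of the nodes $\sigma_j$ are $O(t^{-5m})$. The remainders therefore contribute $O(t^m)=O(t^{17})$ to $y$.

Consider now one term of the finite sum. If $N\beta$ is an integer less than $m$, interpolation reproduces $\sigma^{N\beta}$, and the contribution is $b_\beta t^{2\beta}$.

For any other term, the interpolant of $\sigma^{N\beta}$ tends to its Taylor polynomial of degree $m-1$ at $\sigma=1$, because the nodes coalesce. Its value at $t^{1/N}$ tends to

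$$\kappa_\beta=\sum_{i=0}^{m-1}(-1)^i\binom{N\beta}{i}=\prod_{i=1}^{m-1}\Bigl(1-\frac{N\beta}{i}\Bigr).$$

This is nonzero when $N\beta$ is not an integer. The terms with $\beta\ge17$ contribute $O(t^{17})$. □

**The Descent Routine.** For fixed $(t,a)$, the routine stops when

$$|\nabla P(x;t,a)|\le t^7,\qquad H(x,t)\succeq-t^2I. \tag{12}$$

If the first condition fails, it takes $d=-\nabla P/|\nabla P|$. If only the second fails, it takes a unit eigenvector $d$ for the least eigenvalue of $H$, with $d'\nabla P\le0$. It then moves to $x+\alpha d$, where $\alpha$ is the first of the numbers $2^{-i}/|\log t|$, $i=0,1,\ldots$, that reduces $P$ by at least $t^7\alpha^2/4$.

By Taylor's theorem, these stepsizes are bounded away from zero on any bounded set. Hence the routine stops unless its points are unbounded.

**The Algorithm.** Fix a list of pairs $(N,a)$ in which every pair of a positive integer and a rational anchor occurs infinitely often. Choose $t_0\in(0,1/2]$ and take the first pair. Obtain $x_0$ by running the descent routine from an arbitrary starting point.

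Given $x=x_k$, $t=t_k$, and the current pair $(N,a)$, proceed as follows.

*Newton iteration.* If $x$ is centered for $(t,a)$, compute $y$ from (8)–(9). Accept $y$ if it is centered for $(t^2,a)$ and

$$|y-x|\le1/|\log t|,\qquad t^2P(y;t^2,a)\le tP(x;t,a)+\sqrt t. \tag{13}$$

In that case, set $x_{k+1}=y$ and $t_{k+1}=t^2$, and keep the pair.

*Descent iteration.* In all other cases, set $t_{k+1}=t/2$ and take the next pair on the list. Obtain $x_{k+1}$ by running the descent routine from $x$ with the new parameter and anchor.

We write $a_k$ for the anchor associated with $x_k$. Every iterate satisfies (12) for $(t_k,a_k)$, and $t_{k+1}\le t_k/2$. A run is *bounded* if the iterates and the points of the descent routine form a bounded set.

**Proposition 3.1.** Under Assumption A, every bounded run has the following properties.

(a) There are only finitely many descent iterations.

(b) The sequence $\{x_k\}$ converges to a point $x^*$, and the limit

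$$\lim_{k\to\infty}\frac{|x_{k+1}-x^*|}{|x_k-x^*|^2}$$

exists and is finite.

(c) A point within $\varepsilon$ of $x^*$ is reached after $O(\log\log(1/\varepsilon))$ linear systems and evaluations of the data and their first two derivatives. The constant depends on the problem and the run.

**Proof.** Let $X$ be a ball containing the run.

(a) Choose a rational anchor $a$ that is regular for $X^+$. Let $N$ be the corresponding integer $q$ of Proposition 2.2. If there were infinitely many descent iterations, the pair $(N,a)$ would be selected at arbitrarily small values of $t$. By (12) and regularity, the point $x$ then returned by the routine is centered.

We claim that, with this pair and small $t$, the Newton iteration is accepted at every centered $x\in X$. Let $\xi$ be the trajectory with $|x-\xi(t)|\le2t^5$, and put $T=t^2$. By (11),

$$y=\xi(T)+O(T^{17/2}).$$

Regularity gives $H(\xi(T),T)\succeq2T^2I$. Hence, by (3),

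$$|\nabla P(y;T,a)|=O(T^{15/2}),\qquad H(y,T)\succeq[2T^2-O(T^{15/2})]I.$$

Thus $y$ is centered for $(T,a)$.

By (6), $|y-x|=O(t^\gamma)$. The functions $tP(\cdot\,;t,a)$ are uniformly Lipschitz on bounded sets, so (7) shows that both $tP(x;t,a)$ and $TP(y;T,a)$ equal $\varphi(\xi(0))+O(t)$. This proves (13) and the claim.

The new iterate lies in $X$, is centered, and has a smaller parameter. By induction, no further descent iteration occurs, which is a contradiction.

(b) By (a), the pair $(N,a)$ is eventually constant, although it need not be the pair chosen above. For large $k$, we have $t_{k+1}=t_k^2$, and $x_k$ lies within $2t_k^5$ of exactly one trajectory of the final anchor. We show that this trajectory is eventually independent of $k$.

For a trajectory $\xi$, let $\beta(\xi)$ be the least exponent in (5) with $b_\beta\ne0$ and $N\beta\notin\mathbb Z$. Put $\beta(\xi)=\infty$ if there is none. Suppose that a passage from $\xi$ to a different trajectory $\eta$ occurs infinitely often. Along the corresponding values $t=t_k$,

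$$\eta(t^2)=y+O(t^{10}).$$

If $\beta(\xi)\ge10$, then (10) gives $\eta(t^2)-\xi(t^2)=O(t^{10})$. This contradicts the separation $c_1t^6$. Hence $\beta=\beta(\xi)<10$. With $T=t^2$, relation (10) now gives

$$\eta(T)-\sum_{\substack{\delta<17\\ N\delta\in\mathbb Z}}b_\delta T^\delta=\kappa_\beta b_\beta T^{\beta/2}+o(T^{\beta/2})$$

along a sequence $T\to0$. The left side is a convergent series in a fractional power of $T$, so this relation identifies its leading term. Since $N\beta$ is not an integer, neither is $N\beta/2$. The term must therefore occur in $\eta$ itself, and

$$\beta(\eta)\le\beta(\xi)/2<\beta(\xi).$$

There are finitely many trajectories. From some index on, every change of trajectory is one that occurs infinitely often, and so it strictly decreases $\beta(\cdot)$. Hence the changes cease.

We conclude that $x_k=\xi(t_k)+O(t_k^5)$ for a single trajectory $\xi$. Put $x^*=\xi(0)$. Since $\gamma\le3$ in (6),

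$$|x_k-x^*|=(c+o(1))\,t_k^\gamma. \tag{14}$$

The limit in (b) is therefore $1/c$.

(c) Each late iteration uses $3m^2$ gradients and linear systems in (8), all with the same matrix. It also uses one evaluation of $P,\nabla P,H$ at $y$ and one semidefiniteness test. The integer $m$ is eventually constant, so the assertion follows from (14) and $t_{k+1}=t_k^2$. □

## 4. Nature of the Limit and Region of Convergence

Define the Lagrangian and the multiplier estimates by

$$L(x,\lambda,\Lambda)=f(x)+\lambda'h(x)+\operatorname{tr}\Lambda G(x),$$

$$\lambda_k=h(x_k)/t_k,\qquad \Lambda_k=G(x_k)_+^3/t_k\succeq0.$$

We use Robinson's constraint qualification in its dual form. It holds at a feasible point $x^*$ if there is no nonzero pair $(\lambda,\Lambda)$ with

$$\Lambda\succeq0,\qquad \operatorname{tr}\Lambda G(x^*)=0,\qquad \nabla[\lambda'h+\operatorname{tr}\Lambda G](x^*)=0. \tag{15}$$

For diagonal $G$, this is the Mangasarian–Fromovitz condition.

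**Proposition 4.1.** Let $x^*$ be the limit of a bounded run.

(a) We have $\nabla\varphi(x^*)=0$ and $\nabla^2\varphi(x^*)\succeq0$.

(b) If $x^*$ is feasible, then

$$\nabla_xL(x_k,\lambda_k,\Lambda_k)=O(t_k),\qquad |\lambda_k|\,|h(x_k)|+\operatorname{tr}\Lambda_kG(x_k)\to0.$$

The multiplier estimates either converge to K–T multipliers or tend to infinity in norm. Under Robinson's condition, they converge.

(c) Suppose that $x^*$ is feasible, $G$ is diagonal, and the active constraint gradients are linearly independent. Then, with the limiting multipliers, $\nabla_{xx}^2L$ at $x^*$ is positive semidefinite on the subspace orthogonal to these gradients.

**Proof.** (a) Multiply (4) by $t_k$ and pass to the limit.

(b) The first relation follows from (4), because

$$\nabla_xL(x_k,\lambda_k,\Lambda_k)=\nabla f(x_k)+\nabla\varphi(x_k)/t_k.$$

The second expression is nonnegative and at most $4\varphi(x_k)/t_k$, which tends to zero by (7).

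Up to $O(t_k^4)$, the multiplier estimates are values of the definable function $t\mapsto(h(\xi(t)),G(\xi(t))_+^3)/t$. By (D2), this function converges or tends to infinity in norm. In the first case, its limit satisfies the K–T conditions. In the second, normalizing and passing to a subsequence gives a nonzero solution of (15).

(c) A vector $z$ in the stated subspace is the limit of vectors $z_k$ orthogonal to the gradients of the same constraints at $x_k$. For large $k$,

$$0\le z_k'H(x_k,t_k)z_k=z_k'\nabla_{xx}^2L(x_k,\lambda_k,\Lambda_k)z_k+t_k|z_k|^2.$$

Now let $k\to\infty$. □

The next result gives conditions under which runs are bounded. None involves a constraint qualification.

**Proposition 4.2.** (a) If $f$ is bounded below and $\varphi$ has bounded level sets, every run is bounded.

(b) Let $f$ be convex, $h$ affine, and $G$ convex in the semidefinite order. If the solution set is nonempty and bounded, every run converges Q-quadratically to a solution.

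(c) Let $S$ be a nonempty compact set of feasible points on which $f=f^*$. Suppose that $f>f^*$ at all other feasible points near $S$. Then, for each sufficiently small $t_0$, every run started in some neighborhood of $S$ converges Q-quadratically to a point of $S$. In particular, this applies to every strict local minimum.

**Proof.** (a) Let $f\ge-C$, with $C\ge0$. The function $P$ has bounded level sets, so each call of the descent routine stops. Put $W_k=t_kP(x_k;t_k,a_k)$.

A Newton iteration increases $W_k$ by at most $\sqrt{t_k}$. In a descent iteration, the center $(1+t)a$ in (2) moves by at most $4$, and the parameter is halved. This gives

$$W_{k+1}\le t_{k+1}P(x_k;t_{k+1},a_{k+1})\le W_k+Ct_k/2+4t_k^2.$$

These increments are summable, and $\varphi(x_k)\le W_k+C$. The same upper bound applies to the points of the routine.

(b) The function $\varphi$ is convex, so $P$ is strongly convex with modulus $t$. Hence each call of the routine stops. Let $\bar x$ be a solution. By (12),

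$$f(x_k)+\varphi(x_k)/t_k\le P(\bar x;t_k,a_k)+t_k^{13}/2=f(\bar x)+O(t_k). \tag{16}$$

By convexity, the same upper bound holds for $f+\varphi/t_k$ on the segment from $\bar x$ to $x_k$.

Let $D$ exceed the diameter of the solution set. If $|x_k-\bar x|>D$ infinitely often, the points of these segments at distance $D$ from $\bar x$ accumulate at a solution, which is impossible. Thus $\{x_k\}$ is bounded. The proof of Proposition 3.1 uses only this fact and the termination of each call, so its conclusions hold. By (16), the limit is a solution.

(c) Let $S_r$ be the closed $r$-neighborhood of $S$. Apply Lemma 2.1, with $d=1$, to $A_t=f+\varphi/t$ on a ball containing $S_1$. This gives a finite set $E$. Choose $r\le1/2$ so that the following hold on $S_{2r}$:

- the function $f$ exceeds $f^*$ at feasible points outside $S$;
- the function $f$ takes no value in $E\setminus\{f^*\}$;
- $\varphi^\theta\le C|\nabla\varphi|$ for some $C>0$ and $\theta\in(0,1)$.

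The last property is the Łojasiewicz gradient inequality, which holds near any compact set of zeros of a nonnegative $C^1$ subanalytic function (Ref. 22). We use it as in Ref. 23. An iterate in $S_{2r}$ has $|\nabla\varphi(x_k)|=O(t_k)$ by (12), and so

$$\varphi(x_k)/t_k=O(t_k^\nu),\qquad \nu=1/\theta-1>0. \tag{17}$$

The constants here and below do not depend on the run.

By compactness, there is $\delta>0$ such that $P\ge f^*+3\delta$ on $S_{2r}\setminus S_r$, for all anchors and all small $t$. Take $t_0$ small, with $1/|\log t_0|<r$. Start at a point of $S_r$ where $P(\cdot\,;t_0,a_0)<f^*+\delta$. These points form a neighborhood of $S$.

No step from $S_r$ can leave $S_{2r}$. By (13) and (17), a Newton iteration raises the current value of $P$ by at most $O(1/|\log t_k|)$. In a descent iteration, the change of parameters raises it by at most $O(t_k^\nu+t_k)$, and the routine then lowers it.

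Each Newton iteration doubles $|\log t|$, and every iteration at least halves $t$. Hence the total increase is less than $\delta$ when $t_0$ is small. By induction, the run stays in $S_r$, and Proposition 3.1 applies.

The limit $x^*$ is feasible by (17). Moreover, $A_{t_k}(x_k)\to f(x^*)$ and $\nabla A_{t_k}(x_k)=O(t_k)$, so $f(x^*)\in E$. Therefore $f(x^*)=f^*$ and $x^*\in S$. □

Part (b) covers every linear semidefinite program with a nonempty bounded solution set, whether or not it has a strictly feasible point, a dual solution, or a strictly complementary pair.

## 5. Impossibility of a Uniform Order of Convergence

The final value of $N$, and hence the work per iteration, depends on the problem. We now show that such dependence cannot be avoided.

By a *deterministic second-order method* we mean any rule that chooses evaluation points $\zeta^1,\zeta^2,\ldots$, each as a function of the values and the first two derivatives of the data at the earlier points. Memory and auxiliary computation are unrestricted.

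**Proposition 5.1.** For every such method on $R^2$ and every $\rho>1$, there is a problem (NLP) with real analytic data and $f=0$ such that the following hold.

(a) The function $\varphi$ has bounded level sets and exactly one critical point $\zeta^*$, which is feasible.

(b) For all sufficiently large $k$,

$$|\zeta^k-\zeta^*|\ge\exp(-\rho^k).$$

As in classical bounds on the order of root-finding methods (Ref. 24), we perturb the data without changing the answers already given. The particular feature of the construction is that the location of the solution enters only through a high power. Near the solution, its effect can be hidden unless the evaluation point is extremely close to a certain curve.

**Proof.** *The family of problems.* Map $R^2$ onto the square $(-1/2,1/2)^2$ by

$$x=\chi(\zeta_1),\qquad y=\chi(\zeta_2),\qquad \chi(s)=\frac{s}{2\sqrt{1+s^2}}.$$

This is an analytic diffeomorphism that does not increase distances. We work in the scalar coordinates $x,y$.

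Let $\|\cdot\|$ be the supremum norm on the complex bidisc $|x|,|y|<1$. We use holomorphic functions $w(x,y)$, $u(x,y)$, $\psi(x)$, real for real arguments, with

$$\|w-y\|,\quad \|u\|,\quad \|\psi-x\|\ \le\ 1/100. \tag{18}$$

For an integer $p\ge2$ chosen below, the constraints are

$$h_1=w=0,\qquad h_2=wu+\psi^p=0,\qquad \zeta_1^2-1\le0,\qquad \zeta_2^2-1\le0. \tag{19}$$

By Cauchy's estimate, the first partial derivatives of the three functions in (18) are at most $1/50$ in modulus for $|x|,|y|\le1/2$. Thus $\psi$ has exactly one root $r$ in $[-1/2,1/2]$, and $|r|\le1/100$. The same holds for $w(r,\cdot)$. Hence (19) has exactly one feasible point.

*Verification of* (a). The inequality constraints make the level sets of $\varphi$ bounded. Put $\Phi=(h_1^2+h_2^2)/2$. On the square, $|h_2|\le1$ and

$$\Phi_y=w(w_y+h_2u_y)+h_2uw_y.$$

If $|\zeta_2|>1$, then $|y|>1/3$, and $\Phi_y$ has the sign of $y$. So does the derivative of the inequality penalty. At a critical point of $\varphi$, we therefore have $|\zeta_2|\le1$ and $\Phi_y=0$.

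It follows that $|w|\le|h_2|/50$. Consequently, $h_2$ has the sign of $\psi^p$, and $|w|\le|\psi|^p$. Subtracting $(w_x/w_y)\Phi_y=0$ from $\Phi_x$, we obtain

$$\Phi_x=h_2\bigl[p\psi^{p-1}\psi_x+w(u_x-u_yw_x/w_y)\bigr].$$

If $\psi\ne0$, the first term in brackets dominates, and $\Phi_x$ is nonzero with the sign of $\psi$. The derivative of the inequality penalty is zero or has that same sign. Hence a critical point has $\psi=0$, and then $w=0$.

*The phases.* Choose an integer $K$ with $(13K)^{1/K}<\rho$, and put

$$\alpha=(20K)^K,\qquad p=3K(\alpha+1)+2,\qquad e_{j+1}=e_j^{13K}.$$

Here $e_1>0$ is sufficiently small in terms of $K$. Constants $C$ below depend only on $K$.

Start with $(w,u,\psi)=(y,0,x)$, and group the evaluations into phases of $K$ points. During phase $j$, we change each function by a polynomial of norm at most $Ke_j$, so (18) persists. Each change preserves the values and the first two derivatives of $h$ at all points already answered.

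Let $r_j$ be the root of $\psi$ at the start of phase $j$. We shall arrange that

$$|r_{j+1}-r_j|\le e_j,\qquad |x_i-r_{j+1}|\ge10e_{j+1} \tag{20}$$

for every abscissa $x_i$ of phase $j$.

Consider phase $j$, and write $e=e_j$, $r=r_j$. Call its $i$th point $(x_i,y_i)$ *near* if $|x_i-r|\le2^{-i}e$, and *far* otherwise. At any time, let $\pi(x)$ be the product of the factors $[(x-\bar x)/2]^3$, where $\bar x$ runs over the abscissas of earlier phases and of the far points so far in this phase. Then $\|\pi\|\le1$. Just before the $i$th point is answered,

$$|\pi(x)|\ge e^{10K}\qquad\text{for } |x-r|\le2^{-i}e. \tag{21}$$

This also holds at the end of the phase, with $i=K+1$. Indeed, by (20), the earlier phases contribute at least $(e_2\cdots e_j)^{3K}\ge e^{6K}$. The far points contribute at least $(2^{-K-2}e)^{3K}$.

*Keeping near points off the curve $w=0$.* Put $\omega_0=e$ and $\omega_i=\omega_{i-1}^{20K}$. If the $i$th point is near, we arrange before answering that

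$$|w(x_i,y_i)|\ge\omega_i.$$

Suppose that this does not already hold. Let $w_l$ be the values of $w$ at the earlier near points of the phase, so that $|w_l|\ge\omega_{i-1}$. Add to $w$ the polynomial

$$\pm\,e\,\pi(x)\prod_l\bigl[(w-w_l)/2\bigr]^3.$$

It has norm at most $e$, and it vanishes with its first two derivatives at every earlier point. At the new point, its modulus is at least

$$e^{1+10K}(\omega_{i-1}/4)^{3K}\ge\omega_i.$$

One of the two signs therefore gives the required bound. At the end of the phase, all its near points satisfy

$$|w_l|\ge\omega_K=e^\alpha. \tag{22}$$

*Moving the solution.* For $0\le s\le e^2$, let $\psi_s=\psi+s\pi$. Its root depends continuously on $s$ and stays within $2e^2\le2^{-K-1}e$ of $r$. By (21), the root sweeps an interval of length at least $e^{10K+2}/2$.

We can therefore fix $s$ so that the root is at distance at least $10e^{13K}$ from the abscissas of all near points. The far abscissas are at distance at least $2^{-K-1}e$. Replacing $\psi$ by $\psi_s$ thus gives (20).

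*Hiding the move.* It remains to change $u$ so as to preserve the earlier answers for $h_2$. Write

$$\psi_s^p-\psi^p=\pi W,\qquad W=s\sum_{i=0}^{p-1}\psi_s^{\,i}\,\psi^{p-1-i}.$$

On the complex disc $|x-r|\le2e$, we have $|W|\le Ce^p$.

Let $R(x)$ be the Hermite interpolant of $W$ at the near abscissas, with each near point counted three times. Cauchy's formula on $|x-r|=2e$ bounds its divided differences by $Ce^{p-3K}$. Hence $\|R\|\le Ce^{p-3K}$.

Define a polynomial $\Theta$ by

$$v\,\Theta(v)=1-\prod_l(1-v/w_l)^3,$$

where the product runs over the near points. If there are none, take $R=\Theta=0$. By (22), $\|\Theta(w)\|\le Ce^{-3K\alpha}$.

Replace $u$ by $u-\pi R\,\Theta(w)$. By the choice of $p$, this change has norm at most $Ce^2\le e$. The combined change in $h_2$ is

$$\pi\Bigl[(W-R)+R\prod_l(1-w/w_l)^3\Bigr].$$

At the near points, both terms in brackets vanish with their first two derivatives. At all other evaluation points, $\pi$ does so. This completes the phase.

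*Passage to the limit.* The three sequences of polynomials converge uniformly on the bidisc to holomorphic functions satisfying (18). Their derivatives converge on the square. On the limiting problem, the method therefore receives exactly the answers constructed above.

By (20), every abscissa of phase $j$ is at least $e_{j+1}$ from the limiting root. Hence

$$|\zeta^k-\zeta^*|\ge\exp\bigl[-(13K)^{\lceil k/K\rceil}\log(1/e_1)\bigr].$$

Part (b) follows from the choice of $K$. □

On every problem of Proposition 5.1, the method of Section 3 converges Q-quadratically to the solution from every starting point, by Propositions 3.1, 4.1(a), and 4.2(a). Yet for any constant $C$ and any deterministic second-order method, one of these problems requires at least $C\log\log(1/\varepsilon)$ evaluations to reach accuracy $\varepsilon$, for all small $\varepsilon$. Thus the bound of Proposition 3.1(c) has the right order, and its coefficient must depend on the problem.
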